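# A Kesten–Stigum Threshold for Exact Approximation of Rao-Blackwellised Particle Filters

Claude

*Autonomous unpublished manuscript*

**Abstract:** The approximate Rao-Blackwellised particle filter of Johansen et al. [2012] replaces an intractable marginalisation by local particle filters of size $M$. We determine, in the worst case over a class of models, how large $M$ must be to match the ideal filter at time $n$. In this class the marginalised component mixes in one step with contraction coefficient $\rho$, the local weights have bounded ratio, and the normalised top-level weights are at most $B$. With multinomial resampling, the relative excess asymptotic variance for functions of the top-level path is $O(\Gamma_n/M)$, where $\Gamma_n=\sum_{j<n}(B\rho^2)^j$. Conversely, consider any algorithm that accesses each likelihood by pointwise evaluation within a fixed lag. For large $N$, on some model in the class, it needs order $N\Gamma_n$ evaluations per observation to match the ideal filter with $N$ particles. The required local effort is therefore bounded if $B\rho^2<1$, linear in $n$ if $B\rho^2=1$, and exponential if $B\rho^2>1$. Rejuvenating entire local paths makes it polynomial.

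Keywords: Monte Carlo Method; Optimal Filtering; Rao-Blackwellisation; Lower Bounds; Filter Stability

## 1. INTRODUCTION

Consider a state-space model whose hidden Markov chain has two components, $(X_k,Z_k)$. Write $\mu$ for its initial density, $f$ for its transition density and $g$ for the density of the observation $Y_k$ given the current state. With $x_{i:j}=(x_i,\dots,x_j)$,

$$p(x_{1:n},z_{1:n},y_{1:n})=\mu(x_1,z_1)\prod_{k=2}^n f(x_k,z_k|x_{k-1},z_{k-1})\prod_{k=1}^n g(y_k|x_k,z_k).$$

A Rao-Blackwellised particle filter (RBPF) samples $N$ paths of $X$ and integrates $Z$ out analytically. When this integral is unavailable, Johansen et al. [2012], building on Chen et al. [2011], attach a local filter with $M$ particles to each path. Their approximate RBPF (ARBPF) costs $O(NM)$ per step and is consistent as $N\to\infty$ for every $M$. They note that it tends to the RBPF as $M$ grows, and argue that for online filtering $M$ need not grow with $n$.

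We ask how large $M$ must be for the ARBPF to be as accurate as the RBPF, up to a constant factor, and whether another algorithm could achieve this more cheaply. We assume bounded weights and one-step mixing of $Z$ given $X$, but no mixing of $X$. The answer depends on two numbers: the bound $B$ on the normalised top-level weights, and the contraction coefficient $\rho$ of the conditional filter. Put

$$\Gamma_n=\sum_{j=0}^{n-1}(B\rho^2)^j\asymp\begin{cases}1,&B\rho^2<1,\\ n,&B\rho^2=1,\\ (B\rho^2)^n,&B\rho^2>1.\end{cases}\tag{1}$$

Our main result, Theorem 1, is a worst-case lower bound of order $\Gamma_n$ on the number of likelihood evaluations per top-level particle and observation, for large $N$. It holds for every algorithm that evaluates each likelihood only within a fixed lag, whether or not that algorithm is unbiased or uses particles. Theorem 2 shows that the ARBPF attains this order in all three regimes. Thus changes of proposal or resampling scheme, and fixed-window MCMC or block moves, can improve its worst-case cost by at most a factor independent of $n$. Theorem 3 shows that the exponential cost disappears when the whole past may be revisited.

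The threshold arises because an error made by a local filter is copied to every descendant of its top-level particle. After $j$ steps the error has been damped by $\rho^j$, but the population may descend from only $N/B^j$ ancestors. Its contribution to the variance is then $(B\rho^2)^j/(NM)$. The same competition between branching and damping gives the threshold of Kesten and Stigum [1966] for multitype branching processes, and that of broadcasting on trees [Evans et al., 2000].

The closest earlier results are the following.

- The argument of Chopin [2004, Theorem 3] shows that the ARBPF has asymptotic variance at least that of the RBPF.
- Vergé et al. [2015] compute the leading variance term of a two-level filter without a top-level state. Ichard and Vergé [2015] include such a state and obtain time-uniform error bounds under mixing at both levels.
- Naesseth et al. [2016] prove that the variance of a different nested filter converges to its ideal value at a fixed horizon.
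- Schmon et al. [2019] remove weight noise altogether, given fresh unbiased estimates of the ideal weights. Here those weights depend on the whole past.
- Golowich et al. [2026] prove a lower bound, nearly logarithmic in the horizon, for myopic particle methods in a different oracle model.

We know of no earlier lower bound for arbitrary approximations of the RBPF, and of no time-uniform relative bound that allows $X$ not to mix.

## 2. A THRESHOLD FOR EXACT APPROXIMATION

### 2.1 The Ideal and Approximate Filters

Fix a record $y_{1:n}$ with $p(y_{1:n})>0$. Let $q^x(x_k|x_{1:k-1},y_{1:k})$ and $q^z(z_k|x_{1:k},y_{1:k},z_{k-1})$ be proposals that are positive wherever their targets are. Along a path $x_{1:k}$, which we suppress from the notation, define the kernel

$$Q_k(z,z')=\frac{f(x_k,z'|x_{k-1},z)\,g(y_k|x_k,z')}{q^x(x_k|x_{1:k-1},y_{1:k})\,p(y_k|y_{1:k-1})},$$

with $\mu(x_1,z')$ in place of $f$ when $k=1$. The conditional filter $\pi_k=p(dz_k|x_{1:k},y_{1:k})$ and the normalised ideal weight $w_k$ satisfy

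$$\pi_{k-1}Q_k=w_k\pi_k,$$

where $\pi_0$ is an arbitrary point mass. We write $Q_{[i,j]}=Q_i\cdots Q_j$ and $w_{[i,j]}=w_i\cdots w_j$, with the usual convention for empty products.

The RBPF proposes $N$ paths from $q^x$ and weights them by $w_k$. It estimates the posterior mean of a bounded function $\varphi(x_{1:n},z_n)$ by the weighted average of $\pi_n(\varphi)$.

The ARBPF replaces $(w_k,\pi_k)$ by $(\hat w_k,\hat\pi_k)$, starting from $\hat\pi_0=\pi_0$. At time $k$, each local filter draws $M$ ancestors from $\hat\pi_{k-1}$, moves them using $q^z$, and gives them the *local weights* $Q_k/q^z$. The mean of these weights is $\hat w_k$, and the normalised weighted empirical measure is $\hat\pi_k$. If $\mathcal F_k$ is the history of a local filter along a fixed path, then

$$\mathbb E\big[\hat w_{[k,j]}\hat\pi_j(u)\,\big|\,\mathcal F_{k-1}\big]=\hat\pi_{k-1}Q_{[k,j]}u,\qquad k\le j.\tag{2}$$

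Resampling is multinomial and takes place at both levels at every step. A path is discarded once its weight is zero. If all paths are discarded, the estimate is any value in the range of $\varphi$.

For constants $\kappa,\lambda,B>1$, we assume the following at every time $k\le n$ and along every path not yet discarded.

- **(A1)** $Q_k(z,z')\le\kappa\,Q_k(\tilde z,z')$ for all $z,\tilde z,z'$.
- **(A2)** The local weights lie in $[a,\lambda a]$ for some $a=a(x_{1:k})\ge0$.
- **(A3)** $w_k\le B$.

The contraction coefficient in (1) is

$$\rho=\frac{\kappa-1}{\kappa+1}.$$

Throughout, $C$ denotes a constant that depends only on $\kappa$ and $\lambda$. The quantities $w_k$, $\hat w_k$ and $\hat\pi_{k-1}Q_k1$ are all averages of local weights, so by (A2) they are within a factor $\lambda$ of one another.

We use the standard variance formula [Del Moral, 2004, Chopin, 2004]. We include a proof because we need the remainder to be uniform over models.

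**Lemma 1.** *Let $(\xi_k)$ be a Markov chain with potentials $G_k(\xi_k)\in[0,G^*]$ satisfying $\mathbb E[G_1\cdots G_k]=1$ for $k\le n$. Let $|F(\xi_n)|\le1$ and $\mathbb E[G_1\cdots G_nF]=0$. Put*

$$\eta_p(u)=\mathbb E[G_1\cdots G_{p-1}u(\xi_p)],\qquad H_p=\mathbb E[G_p\cdots G_nF\,|\,\xi_p].$$

*The weighted average $\hat F$ from the associated $N$-particle filter satisfies*

$$N\,\mathbb E\hat F^2=\sum_{p=1}^n\eta_p(H_p^2)+O(N^{-1/2}),$$

*where the implied constant depends only on $n$ and $G^*$.*

*Proof.* Let $\gamma_p$ be the empirical measure at time $p$, multiplied by the product of the mean weights before time $p$. For bounded $u$, the error $\gamma_p(u)-\eta_p(u)$ is a sum of $p$ martingale increments. Each is a bounded multiple of a centred average of $N$ conditionally independent bounded variables. The error therefore has $L^4$ norm $O(\|u\|_\infty N^{-1/2})$.

Let $A=\gamma_n(G_nF)$ and $D=\gamma_n(G_n)$. The increments of $A$ are $\gamma_p(H_p)-\gamma_{p-1}(H_{p-1})$, with $\gamma_0(H_0)=0$. Since $\eta_p(H_p)=0$,

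$$N\,\mathbb EA^2=\sum_p\mathbb E\big[\gamma_p(1)\gamma_p(H_p^2)-\gamma_{p-1}(H_{p-1})^2\big]=\sum_p\eta_p(H_p^2)+O(N^{-1/2}).$$

Finally $A=\hat FD$, so $\hat F-A=A(1-D)+\hat F(1-D)^2$, which has $L^2$ norm $O(1/N)$. ∎

Let $\sigma_\infty^2$ and $\sigma_M^2$ be the limits of $N$ times the mean squared error of the RBPF and the ARBPF. To compute them, centre $\varphi$ at its posterior mean. Let $\mathbb E_p$ denote integration over $x_{p+1:n}$ drawn from $q^x$ given $x_{1:p}$, and put

$$\eta_p(dx_{1:p})=p(dx_{1:p-1}|y_{1:p-1})\,q^x(dx_p|x_{1:p-1},y_{1:p}),\qquad h_p(z)=\mathbb E_p\big[Q_{[p+1,n]}\varphi(z)\big].$$

Writing $\|H_p\|$ for the norm in $L^2(\eta_p)$, Lemma 1 gives

$$\sigma_\infty^2=\sum_{p=1}^n\|H_p\|^2,\qquad H_p=w_p\pi_p(h_p)=\mathbb E_p\big[w_{[p,n]}\pi_n(\varphi)\big].\tag{3}$$

As Johansen et al. [2012] show, the ARBPF is an ordinary particle filter on an extended space. Its potentials are $\hat w_k\le\lambda B$. By (2), the counterpart of $H_p$ is $\hat H_p=\hat w_p\hat\pi_p(h_p)$.

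Let $\tilde{\mathbb P}_k$ be the law of the local filter tilted by the density $\hat w_{[1,k]}/w_{[1,k]}$. The counterpart of $\eta_p$ draws $x_{1:p}$ from $\eta_p$, and then the local filter from $\tilde{\mathbb P}_{p-1}$. Equation (2) gives $\tilde{\mathbb E}_{p-1}\hat H_p=H_p$, so

$$\sigma_M^2-\sigma_\infty^2=\sum_{p=1}^n\eta_p\Big(\tilde{\mathbb E}_{p-1}(\hat H_p-H_p)^2\Big).\tag{4}$$

### 2.2 A Lower Bound for All Fixed-Lag Algorithms

A *lag-$d$ algorithm with budget $K$* receives the observations in order and returns an estimate of $\mathbb E[\varphi|y_{1:n}]$. It knows $\mu$, $f$ and $\varphi$, and has unlimited memory, randomness and computing time. It accesses $g$ by evaluating each function $g(y_k|\cdot)$ at up to $K$ adaptively chosen points. These evaluations must be made before $y_{k+d+1}$ is revealed.

The bootstrap ARBPF has lag zero and budget $NM$, whatever resampling scheme it uses. Resample-move and block sampling methods [Gilks and Berzuini, 2001, Doucet et al., 2006] have fixed lag when their windows have fixed length.

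**Theorem 1.** *Let $\kappa,\lambda,B>1$, $n\ge1$ and $d\ge0$, and put $\alpha=(\sqrt\lambda-1)/(\sqrt\lambda+1)$. There are $\mu$, $f$, proposals, a function $\varphi(x_n)\in\{-1,1\}$ and an integer $N_0$ with the following property. For every lag-$d$ algorithm with budget $K\ge N_0$, there is a likelihood $g$ such that:*

1. *(A1)–(A3) hold for every record of positive probability.*
2. *For every such record and every $N\ge N_0$, the RBPF has mean squared error at most $B/N$.*
3. *With observations drawn from the model, the algorithm has mean squared error at least*

$$\frac{\alpha^4}{8K}\sum_{j=0}^{n-1}\rho^{2j}B^{(j-d)_+}\ \ge\ \frac{\alpha^4\,\Gamma_n}{8B^dK}.\tag{5}$$

Hence an algorithm with budget $NM$, where $N\ge N_0$, can stay within a factor $A$ of the RBPF on all these models only if

$$M\ge\frac{\alpha^4\,\Gamma_n}{8AB^{d+1}}.$$

The proof hides random signs in the likelihood, as in the integration lower bounds of Bakhvalov [1959]. Later observations decide which of the signs matter.

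*The Models.* Choose integers $m>\ell\ge1$ such that $\beta=m/\ell$ satisfies $\beta<B$ and $(\beta/B)^n\ge3/4$.

Let $Z_k=(S_k,U_k)$. Here $(S_k)$ is a stationary Markov chain on $\{-1,1\}$ with transition probabilities $(1+\rho ss')/2$, and the $U_k$ are independent and uniform on $[0,1)$.

Let $X_k=(k,V,R_k)$. The static vector $V$ is uniform on $\mathbb Z_m^n$ and independent of the other variables. The $R_k$ are independent fair signs for $k<n$. Given all the other variables, $R_n=r$ with probability $(1+\alpha rS_n)/2$. We take $\varphi=R_n$. The clock in $X_k$ makes the model time-homogeneous, and its behaviour after time $n$ is irrelevant. Both proposals are marginal priors: that of $X$ for $q^x$, and that of $Z$ for $q^z$.

An observation is a triple $y=(k',a,o)$ with $a\in\mathbb Z_m$ and $o\in\{-1,1\}$. Given functions $b_k(v,u)\in[-1,1]$, define, for $x=(k,v,r)$ and $z=(s,u)$,

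$$g(y|x,z)=\mathbf 1\{k'=k\}\ \frac{\mathbf 1\{a-v_k\in\{0,\dots,\ell-1\}\}}{\ell}\ \frac{1+\alpha\,o\,s\,b_k(v,u)}2.\tag{6}$$

The records of positive probability are exactly the $(2m)^n$ sequences $y_k=(k,a_k,o_k)$.

Condition (A1) holds because $(1+\rho)/(1-\rho)=\kappa$. Up to a factor depending only on the top-level path, each local weight is a product of at most two numbers in $[1-\alpha,1+\alpha]$. This gives (A2).

*The Ideal Filter.* Let $I_k$ be the set of $v$ compatible with $a_{1:k}$ under (6), so that $|I_k|=\ell^km^{n-k}$. Put

$$\theta_k(v)=\alpha\,o_k\int_0^1b_k(v,u)\,du.$$

Integrating out the $U_j$ gives

$$p(y_{1:k}|x_{1:k})=(2\ell)^{-k}\,\mathbf 1\{v\in I_k\}\ \mathbb E\Big[\prod_{j\le k}(1+\theta_j(v)S_j)\,\Big|\,x_{1:k}\Big].$$

Call $b$ *admissible* if $|\theta_k(v)|\le\varepsilon$ for all $k$ and $v$. This property does not depend on the record. For admissible $b$, the last expectation lies between $(1-\varepsilon)^n$ and $(1+\varepsilon)^n$. Since $w_{[1,k]}=p(y_{1:k}|x_{1:k})/p(y_{1:k})$,

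$$w_k\le\beta\Big(\frac{1+\varepsilon}{1-\varepsilon}\Big)^{2n},\qquad p(y_{1:n})\ge(1-\varepsilon)^n(2m)^{-n}.\tag{7}$$

For each record, $\sigma_\infty^2$ is a continuous function of the finite array $\theta$. At $\theta=0$ we have $H_p=0$ for $p<n$ and $H_n=\beta\mathbf 1\{v\in I_n\}r$, so $\sigma^2_\infty=\beta$.

Fix $\varepsilon>0$ so small that $(1-\varepsilon)^n\ge3/4$, and that every admissible $b$ gives $w_k\le B$ and $\sigma_\infty^2\le(\beta+B)/2$. Then statement 1 holds for every admissible $b$. By Lemma 1 so does statement 2, with $N_0$ independent of $b$.

*The Lower Bound.* In this part, $O(\cdot)$ and $o(\cdot)$ refer to $K\to\infty$ and are uniform over algorithms. Put

$$D_p=\big\lceil 2K\ell^{-n}\beta^{-(n-p-d)_+}\big\rceil.$$

Divide $[0,1)$ into $D_p$ equal intervals. Let $b_p(v,\cdot)$ be constant on each, with values that are independent fair signs over all $p$, $v$ and intervals. For now, draw the record uniformly and independently of $b$.

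The quantity to be estimated is

$$T=\alpha\,\frac{\sum_{v\in I_n}\mathbb E\big[S_n\prod_p(1+\theta_p(v)S_p)\big]}{\sum_{v\in I_n}\mathbb E\big[\prod_p(1+\theta_p(v)S_p)\big]},$$

where the expectations are over $S$ alone. The denominator is at least $\ell^n(1-\alpha)^n$. Since $\mathbb ES_p=0$ and $\mathbb ES_pS_n=\rho^{n-p}$, expansion in $\theta$ gives $T=T^{\rm lin}+O(\max|\theta|^2)$, where

$$T^{\rm lin}=\alpha\,\ell^{-n}\sum_{p=1}^n\rho^{n-p}\sum_{v\in I_n}\theta_p(v).$$

Each $D_p$ grows linearly in $K$, so $\mathbb E\max|\theta|^4=O(K^{-2})$. Therefore

$$\mathbb E(T-T^{\rm lin})^2=O(K^{-2}),\qquad \mathbb P(b\text{ is not admissible})=O(K^{-2}).\tag{8}$$

At time $p$, exactly $D_p\ell^n$ signs enter $T^{\rm lin}$, namely those with $v\in I_n$. Each has a coefficient of absolute value $\alpha^2\rho^{n-p}/(D_p\ell^n)$.

An evaluation of $g(y_p|\cdot)$ reveals at most one sign of $b_p$, and none belonging to another time. The set of signs of $b_p$ that the algorithm reveals is independent of the $a_k$ with $k>p+d$. Each such $a_k$ is compatible with a given $v$ with probability $1/\beta$, independently of the others. The expected number of revealed signs of $b_p$ that enter $T^{\rm lin}$ is thus at most

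$$K\beta^{-(n-p-d)_+}\le D_p\ell^n/2.$$

Condition on the record, the algorithm's randomness and all the answers it receives. Its estimate $\hat T$ is then fixed, while the unrevealed signs remain independent and fair. Hence

$$\mathbb E(\hat T-T^{\rm lin})^2\ge\sum_{p=1}^n\frac{\alpha^4\rho^{2(n-p)}}{2D_p\ell^n}=(1+o(1))\frac{\alpha^4}{4K}\sum_{j=0}^{n-1}\rho^{2j}\beta^{(j-d)_+}.\tag{9}$$

We may assume $|\hat T|\le1$. By (8), the lower bound in (9) remains valid when $T^{\rm lin}$ is replaced by $T$ and the expectation is restricted to admissible $b$. It therefore holds for some fixed admissible $b$.

By (7), drawing the record from that model loses at most a factor $3/4$. Replacing $\beta$ by $B$ loses at most another factor $3/4$. Since $9/16>1/2$, (5) follows for all large $K$. ∎

*Remark:* Suppose $B\rho^2>1$. The last term of the sum in (5) shows that matching the RBPF with $K/N$ subexponential in $n$ requires

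$$d\ge\Big(1-\frac{2\log(1/\rho)}{\log B}-o(1)\Big)n.$$

The window must cover a fixed fraction of the record, although the conditional filter forgets geometrically.

Theorem 1 is a worst-case statement for large $N$ and assumes no smoothness of $g$. In the models above, even the RBPF needs order $\beta^n$ particles to survive. Section 3.1 shows that fast growth of top-level families is necessary for the phenomenon.

### 2.3 Optimality of the ARBPF

**Theorem 2.** *Assume (A1)–(A3). Let $\varphi(x_{1:n},z_n)$ be bounded, and put $\delta=\sup_{x_{1:n},z,\tilde z}|\varphi(x_{1:n},z)-\varphi(x_{1:n},\tilde z)|$. For all $n,M\ge1$,*

$$\sigma_M^2-\sigma_\infty^2\le\frac{C\,\Gamma_n}{M}\big(\sigma_\infty^2+B\delta^2\big).$$

*In particular, $\sigma_M^2\le(1+C\Gamma_n/M)\,\sigma_\infty^2$ for functions of the top-level path.*

Thus $M$ of order $\Gamma_n$ suffices, matching Theorem 1. The proof uses a contraction estimate and a bound on the error of one local filter.

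*Contraction.* Part (i) of the next lemma is the classical contraction of Birkhoff [1957] and Hopf [1963]. It implies that each term of the sum in (ii) is bounded. Part (ii) bounds the whole sum, and this gives the correct order $n$ at the threshold.

**Lemma 2.** *Fix a path, a time $p$ and a point $z$. For $k\ge p$, as long as the weights are positive, put $L_k=Q_{[p+1,k]}1(z)/w_{[p+1,k]}$. Under (A1), $1/\kappa\le L_k\le\kappa$ and, for bounded $u$,*

$$\text{(i)}\quad\Big|\frac{Q_{[p+1,k]}u(z)}{w_{[p+1,k]}}-L_k\pi_k(u)\Big|\le C\rho^{k-p}(\sup u-\inf u),$$

$$\text{(ii)}\quad\sum_{k>p}\rho^{-2(k-p)}(L_k-L_{k-1})^2\le C.$$

*Proof.* We have $L_p=1$, and (i) is immediate for $k=p$. For $k>p$, let $\psi_k$ be the density of $Q_{[p+1,k]}(z,\cdot)$ with respect to $w_{[p+1,k]}\pi_k$. Then $L_k=\pi_k(\psi_k)$ and

$$\psi_{k+1}(z')=\frac{\pi_k\big(\psi_k\,Q_{k+1}(\cdot,z')\big)}{\pi_k\big(Q_{k+1}(\cdot,z')\big)}.$$

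By (A1), $\psi_{p+1}$ lies in $[1/\kappa,\kappa]$, and each value of $\psi_{k+1}$ has the form $\pi_k(G\psi_k)/\pi_k(G)$ with $1\le G\le\kappa$. Hence every $\psi_k$ and $L_k$ lies in $[1/\kappa,\kappa]$.

We now bound how far such a tilt can move a mean. Let $\xi\in[-a,b]$ have mean zero, with $a+b>0$. Put $b'=(\kappa-1)ab/(\kappa a+b)$, which lies in $[0,b]$. Bounding a convex function by its chord gives

$$\mathbb E[G(\xi-b')]\le-b'+(\kappa-1)\mathbb E(\xi-b')_+\le-b'+(\kappa-1)\frac{a(b-b')}{a+b}=0.$$

Together with the same argument for $-\xi$, this shows that

$$-\frac{(\kappa-1)ab}{a+\kappa b}\le\frac{\mathbb E[G\xi]}{\mathbb EG}\le\frac{(\kappa-1)ab}{\kappa a+b}.\tag{10}$$

Suppose that $\psi_k$ lies in $[c_k-r_k,c_k+r_k]$, starting from $[1/\kappa,\kappa]$ at $k=p+1$. Write $L_k=c_k+r_kt_k$ with $|t_k|\le1$, taking $t_k=0$ if $r_k=0$. Apply (10) to $\psi_k-L_k$, with $a=r_k(1+t_k)$ and $b=r_k(1-t_k)$. It shows that $\psi_{k+1}$ lies in the interval given by

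$$r_{k+1}=\rho\,r_k\,\frac{1-t_k^2}{1-\rho^2t_k^2},\qquad c_{k+1}=L_k-\rho\,t_k\,r_{k+1}.\tag{11}$$

This also holds trivially when $r_k=0$.

Put $s_k=\rho^{-(k-p)}r_k$. By (11),

$$s_k-s_{k+1}\ge(1-\rho^2)\,s_kt_k^2.$$

So $s_k$ is nonincreasing and $r_k\le C\rho^{k-p}$. This proves (i), whose left side is $|\mathrm{Cov}_{\pi_k}(\psi_k,u)|$. Summing the last display also gives

$$\sum_{k>p}s_k^2t_k^2\le\frac{s_{p+1}^2}{1-\rho^2}.$$

Finally, (11) gives $L_{k+1}-L_k=r_{k+1}(t_{k+1}-\rho t_k)$. Hence, for $k>p$,

$$\rho^{-(k+1-p)}|L_{k+1}-L_k|\le s_{k+1}|t_{k+1}|+s_k|t_k|.$$

Square and sum, and use $|L_{p+1}-1|\le\kappa$ for the remaining term, to obtain (ii). ∎

*Local Errors.* The next lemma applies the usual telescoping argument [Del Moral, 2004, Chapter 7] under the tilted law. Karjalainen et al. [2023] give related bounds for conditional particle filters.

**Lemma 3.** *Under (A1) and (A2), for every path and every bounded $u$,*

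$$\tilde{\mathbb E}_{p-1}\big(\hat w_p\hat\pi_p(u)-w_p\pi_p(u)\big)^2\le C\,w_p^2\,\|u\|_\infty^2/M.$$

*Proof.* We may assume $w_p>0$. For $k<p$ put $G_k=Q_{[k+1,p-1]}1$, so that $\sup G_k\le\kappa\inf G_k$ by (A1). Under $\tilde{\mathbb P}_{p-1}$, the conditional law of step $k$ given $\mathcal F_{k-1}$ has density

$$\frac{\hat w_k\hat\pi_k(G_k)}{\hat\pi_{k-1}Q_kG_k}\le\lambda\kappa$$

with respect to its untilted law, by (2). Step $p$ is not tilted.

Let $e_k(u)=\big(\hat w_k\hat\pi_k(u)-\hat\pi_{k-1}Q_ku\big)/w_k$. Without the tilt, this is a centred average of $M$ conditionally independent variables, each bounded by $\lambda\|u\|_\infty$ before centring. Thus, for $k\le p$,

$$\tilde{\mathbb E}_{p-1}\big[e_k(u)^2\,\big|\,\mathcal F_{k-1}\big]\le\lambda^3\kappa\,\|u\|_\infty^2/M.\tag{12}$$

This remains true if $u$ is $\mathcal F_{k-1}$-measurable.

For $0\le k<p$ let $T_k=\hat\pi_kQ_{[k+1,p-1]}u/\hat\pi_k(G_k)$. Then $T_0=\pi_{p-1}(u)$ and $T_{p-1}=\hat\pi_{p-1}(u)$. For $k\ge1$ put

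$$u_k=\big(Q_{[k+1,p-1]}u-T_{k-1}G_k\big)/\inf G_k,$$

so that $\hat\pi_{k-1}Q_ku_k=0$. The number $T_{k-1}$ is an average of values of $Q_{[k+1,p-1]}u/G_k$. Lemma 2(i) therefore gives $\|u_k\|_\infty\le C\rho^{p-1-k}\|u\|_\infty$. Moreover,

$$|T_k-T_{k-1}|\le|\hat\pi_k(u_k)|\le\lambda|e_k(u_k)|.$$

By (12) and Minkowski's inequality, $(\hat\pi_{p-1}-\pi_{p-1})(u)$ has $L^2(\tilde{\mathbb P}_{p-1})$ norm at most $C\|u\|_\infty/\sqrt M$. To conclude, write

$$\frac{\hat w_p\hat\pi_p(u)-w_p\pi_p(u)}{w_p}=e_p(u)+(\hat\pi_{p-1}-\pi_{p-1})\Big(\frac{Q_pu}{w_p}\Big)$$

and use $\|Q_pu\|_\infty\le\kappa w_p\|u\|_\infty$. ∎

*Proof of Theorem 2.* By (4) and Lemma 3,

$$\sigma_M^2-\sigma_\infty^2\le\frac CM\sum_{p=1}^n\eta_p\Big(\sup_z|w_ph_p(z)|^2\Big).\tag{13}$$

We express $w_ph_p(z)$ through the functions $H_k$ that make up the ideal variance. Fix $p$ and $z$. Put $\Delta_k=L_k-L_{k-1}$, with $\Delta_k=0$ once the path is discarded. Lemma 2(i) gives

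$$Q_{[p+1,n]}\varphi(z)=w_{[p+1,n]}\Big\{\Big(1+\sum_{k>p}\Delta_k\Big)\pi_n(\varphi)+\zeta\Big\},\qquad|\zeta|\le C\rho^{n-p}\delta.$$

On discarded paths both sides vanish, by (A1). Since $\Delta_k$ depends on the path only through $x_{1:k}$, (3) yields

$$w_ph_p(z)=H_p+\sum_{k>p}\mathbb E_p\big[w_{[p,k-1]}\Delta_kH_k\big]+\mathbb E_p\big[w_{[p,n]}\zeta\big].\tag{14}$$

Apply the Cauchy–Schwarz inequality jointly in $k$ and the future path. The square of the sum in (14) is at most

$$\mathbb E_p\Big[\sum_{k>p}\frac{w_{[p,k-1]}}{B^{k-p}}\,\frac{\Delta_k^2}{\rho^{2(k-p)}}\Big]\ \sum_{k>p}(B\rho^2)^{k-p}\,\mathbb E_p\big[w_{[p,k-1]}H_k^2\big].$$

The first factor is at most $C$, by (A3) and Lemma 2(ii). By (A3) again, the square of the last term in (14) is at most $C\rho^{2(n-p)}\delta^2B^{n-p+1}\,\mathbb E_p[w_{[p,n]}]$. Neither resulting bound depends on $z$.

Now $\eta_p(\mathbb E_p[w_{[p,k-1]}H_k^2])=\|H_k\|^2$ and $\eta_p(\mathbb E_p[w_{[p,n]}])=1$. Therefore

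$$\eta_p\Big(\sup_z|w_ph_p(z)|^2\Big)\le C\sum_{k=p}^n(B\rho^2)^{k-p}\|H_k\|^2+CB\delta^2(B\rho^2)^{n-p}.$$

The sum of the right side over $p$ is at most $C\Gamma_n(\sigma_\infty^2+B\delta^2)$, and (13) completes the proof. ∎

## 3. EXTENSIONS AND VARIATIONS

In this section (A1)–(A3) hold and $\varphi$ is a bounded function of $x_{1:n}$ alone.

### 3.1 Slowly Growing Families

A large one-step weight need not lead to sustained growth. Put $B_0=1$ and

$$B_j=\sup_{p\le n-j+1}\ \sup_{x_{1:p}}\ \mathbb E_p\big[w_{[p,p+j-1]}\big].$$

In the large-$N$ limit, this is the largest expected number of descendants of a top-level particle after $j$ resampling steps.

**Proposition 1.** *For all $n,M\ge1$,*

$$\sigma_M^2\le\Big\{1+\frac CM\Big(\sum_{j=0}^{n-1}\rho^jB_j^{1/2}\Big)^2\Big\}\sigma_\infty^2.$$

*Proof.* Lemma 2(ii) gives $|\Delta_k|\le C\rho^{k-p}$. By (14), with $\zeta=0$,

$$\sup_z|w_ph_p(z)|\le C\sum_{k\ge p}\rho^{k-p}\,\mathbb E_p\big[w_{[p,k-1]}|H_k|\big].$$

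The Cauchy–Schwarz inequality gives

$$\big\|\mathbb E_p[w_{[p,k-1]}|H_k|]\big\|_{L^2(\eta_p)}\le B_{k-p}^{1/2}\|H_k\|.\tag{15}$$

Insert these bounds in (13) and apply Young's convolution inequality. ∎

Suppose that the joint chain mixes in one step, with $f(\cdot|x,z)\le\kappa'f(\cdot|\tilde x,\tilde z)$. The ratio of predictive likelihoods $\mathbb E_p[w_{[p+1,p+j-1]}]$ is then at most $\kappa'$, so $B_j\le B\kappa'$. The relative excess variance is $O(1/M)$ uniformly in time, for every $B$. This confirms the assertion of Johansen et al. [2012] for such models. The same conclusion holds whenever $B_j$ has a polynomial bound in $j$ that is uniform in $n$.

### 3.2 Rejuvenating the Whole Past

Johansen et al. [2012] mention that particle MCMC moves could refresh the local filters. By Theorem 1, moves confined to a fixed window cannot remove the threshold. We show that moves over the whole path do.

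After the top-level resampling that follows time $k$, let each particle independently perform these steps.

- Select one of its local paths $z_{1:k}$ according to the local weights.
- Update that path $J$ times using the conditional SMC kernel with $M'$ particles.
- Rebuild its $M$-particle local filter by conditional SMC, retaining the updated path at uniformly chosen positions.

We use two published facts. First, under $\tilde{\mathbb P}_k$ the selected path has law $p(dz_{1:k}|x_{1:k},y_{1:k})$. Given that path, the local filter has the law produced by the rebuilding step [Andrieu et al., 2010].

Second, suppose that for all $i\le j\le k$, any local weight at time $i$ multiplied by $\|Q_{[i+1,j]}1\|_\infty$ is at most $A\,w_{[i,j]}$. Then the conditional SMC kernel, which preserves $p(dz_{1:k}|x_{1:k},y_{1:k})$, dominates

$$\Big(\frac{M'-1}{M'+2A-2}\Big)^k$$

times that law from every starting path [Lindsten et al., 2015, Andrieu et al., 2018].

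**Theorem 3.** *Take $M'=\lceil4\kappa\lambda n\rceil$ and $J=\lceil\log_2(2\lambda\sqrt{BM})\rceil$. For every value of $B\rho^2$, the rejuvenated ARBPF has asymptotic variance at most $(1+C/M)\sigma_\infty^2$. It evaluates each likelihood at most $Nn(M+JM')$ times.*

*Proof.* By (A2) and Lemma 2 we may take $A=\kappa\lambda$. The minorisation constant is then at least $1-2An/M'\ge1/2$. Hence the whole move preserves $\tilde{\mathbb P}_k$ and dominates $(1-\vartheta)\tilde{\mathbb P}_k$, where $\vartheta=2^{-J}$. The extended targets are unchanged, so (4) still holds, with $\hat H_p$ now the conditional expectation of $\hat w_{[p,n]}\varphi$ under the new dynamics.

Represent each move using an independent coin that, with probability $1-\vartheta$, replaces the local filter by a fresh draw from $\tilde{\mathbb P}_k$. Let $\tau$ be the first $k\ge p$ after which this happens, with $\tau=n$ if there is none. Then $\mathbb P(\tau=k)\le\vartheta^{k-p}$.

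Given $\tau=k$ and the history up to time $k$, the expectation of $\hat w_{[k+1,n]}\varphi$ is its ideal value $H_k/w_k$. Thus $\hat H_p$ is a mixture over $k$ of conditional expectations of

$$\frac{\hat w_{[p,k]}}{w_{[p,k]}}\;w_{[p,k-1]}H_k.$$

The ratio differs from one by at most $\lambda^{k-p+1}$. Also $H_p=\mathbb E_p[w_{[p,k-1]}H_k]$ for every $k\ge p$. Therefore

$$|\hat H_p-H_p|\le\Big|\frac{\hat w_p}{w_p}-1\Big||H_p|+\lambda\sum_{k>p}(\vartheta\lambda)^{k-p}\,\mathbb E_p\big[w_{[p,k-1]}|H_k|\big].$$

By Lemma 3 with $u=1$, (15) and $B_j\le B^j$, the $L^2$ norm of the right side is at most

$$CM^{-1/2}\|H_p\|+\lambda\sum_{k>p}(\vartheta\lambda\sqrt B)^{k-p}\|H_k\|.$$

Our choice of $J$ gives $\sum_{j\ge1}(\vartheta\lambda\sqrt B)^j\le M^{-1/2}$. Young's inequality and (4) now give the variance bound.

For each top-level particle, a likelihood is evaluated $M$ times on arrival and at most $M+JM'$ times in each of at most $n-1$ moves. This gives the count. ∎

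For fixed $M$, the budget per top-level particle is $O(n^2)$. Above the threshold, revisiting old observations is therefore exponentially cheaper in the worst case than any fixed-lag method.

## 4. EXAMPLE

The threshold can be seen in closed form. Take the model of Section 2.2 with $b\equiv0$, $\ell=1$ and $m=B$ an integer. It satisfies (A1)–(A3), and $\sigma_\infty^2=B$.

Let $\bar S_p$ be the unweighted mean of the $M$ local signs at time $p$. On paths not yet discarded,

$$\hat H_p-H_p=B^{n-p+1}\,\mathbf 1\{v\in I_n\}\,\alpha\rho^{n-p}\bar S_p,\qquad\eta_p(v\in I_n)=B^{-(n-p+1)}.$$

The local weights are equal before time $n$, so there is no tilt. Hence $\nu_p=\mathbb E\bar S_p^2$ satisfies $\nu_p=1/M+(1-1/M)\rho^2\nu_{p-1}$, with $\nu_0=0$. Equation (4) becomes

$$\frac{\sigma_M^2}{\sigma_\infty^2}=1+\alpha^2\sum_{p=1}^n(B\rho^2)^{n-p}\nu_p.$$

Since $1/M\le\nu_p\le1/\{M(1-\rho^2)\}$,

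$$\frac{\alpha^2\,\Gamma_n}{M}\le\frac{\sigma_M^2}{\sigma_\infty^2}-1\le\frac{\alpha^2\,\Gamma_n}{(1-\rho^2)M}.$$

So the relative bound of Theorem 2 has the correct order for every $n$, $M$ and integer $B\ge2$, with constants depending only on $\kappa$ and $\lambda$.

For $B=2$ and $\alpha=1/2$, the threshold is $\rho=1/\sqrt2$. When $\rho=0.6$, fourteen local particles keep the asymptotic variance within ten per cent of the ideal value at every horizon. When $\rho=0.9$, the same accuracy at $n=20$ requires more than $60{,}000$.
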